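# The Exact Price of χ² Robustness in Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples from a generative model are needed to learn an $\varepsilon$-optimal policy, with probability $1-\delta$, in a robust Markov decision process (RMDP) whose uncertainty sets are $\chi^2$ balls of radius $\sigma$. Let $S$ and $A$ be the numbers of states and actions, and let $H=1/(1-\gamma)$. The best known upper and lower bounds differ by up to $\sqrt H$, in addition to logarithms and constants.

We determine the leading constant. Suppose that $\sigma H\to\infty$, that $\varepsilon=o(H)$, and that $\log(A/\delta)$ dominates the logarithms of the other parameters. Then the minimax number of samples per state-action pair for returning a deterministic policy is
$$(1+o(1))\,\frac{\gamma^2\sigma H^4}{\varepsilon^2}\log\frac A\delta .$$
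A likelihood-penalized form of distributionally robust value iteration (DRVI) attains this limit. At high confidence, plain DRVI needs at least $3/2$ times as many samples.

With many actions, plain DRVI is asymptotically exactly optimal at every radius. In that regime, when $\sigma H\to0$, the coefficient $\gamma^2\sigma H^4$ is replaced by $\frac12(\sum_t\gamma^t\sqrt t)^2\sim\frac\pi8H^3$. Without any asymptotics, the minimax complexity is $\Theta(H^3(1+\sigma H)\varepsilon^{-2}\log(SA/\delta))$.

**Keywords:** robust Markov decision processes, χ² divergence, sample complexity, sharp constants, model-based RL

## 1 Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. RMDPs account for this by scoring a policy against the worst transition kernel near the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Shi et al. (2023) showed that the statistical cost of this protection depends on the divergence used. Total variation balls never make learning harder, whereas $\chi^2$ balls can make it much harder.

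This paper computes the cost in the $\chi^2$ case, including its constant. At that resolution one can ask a question that rates cannot answer: *does planning in the empirical model make the best use of the data?*

### 1.1 Prior art and open questions

Table 1 lists bounds on the number $N$ of samples per state-action pair. The total sample size is $NSA$.

| Reference | Regime | Upper bound on $N\varepsilon^2$ | Lower bound on $N\varepsilon^2$ |
|---|---|---|---|
| Panaganti and Kalathil (2022) | all $\sigma$ | $\widetilde O(S(1+\sigma)H^4)$ | none |
| Shi et al. (2023), Theorems 3–4 | all $\sigma$ | $\widetilde O(H^3+(\sqrt\sigma+\sigma)H^4)$ | $\Omega(H^3+\sigma H^4)$ |
| Zurek and Chen (2026) | $\sigma=0$ | $37^2H^3\log\frac{16SA}\delta$ | same order |
| **Theorems 3–4** | all $\sigma$ | $O((H^3+\sigma H^4)\log\frac{SA}\delta)$ | same order |
| **Corollary 1** | $\sigma H\to\infty$ | $(1+o(1))\gamma^2\sigma H^4\log\frac{S^2A}\delta$ | $(1-o(1))\gamma^2\sigma H^4\log\frac{SA}\delta$ |
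| **Theorem 5** | $\sigma H\to0$, $\gamma\to1$, many actions | $(\frac\pi8+o(1))H^3\log A$ | $(\frac\pi8-o(1))H^3\log A$ |

*Table 1. The full hypotheses for the last three rows appear in Section 4.*

- *A polynomial gap.* The bounds of Shi et al. do not match when $H^{-2}\ll\sigma\ll1$. The recent monograph of Chen et al. (2026) records the same gap.
- *Logarithms and constants.* For standard MDPs, Zurek and Chen (2026) found the correct logarithm. We know of no such result for $\chi^2$ balls, and of no published leading constant for either problem.

### 1.2 Main contributions

- **The exact constant.** When $\sigma H\to\infty$, we identify the leading constant and give an algorithm that attains it. Plain DRVI provably misses it at high confidence (Theorems 1–2 and Corollary 1).
- **Every radius, up to a universal constant.** We close the polynomial gap and remove all extra logarithms (Theorems 3–4).
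- **Every radius, exactly, with many actions.** The minimax error converges to a deterministic modulus, which DRVI attains. We evaluate it in both extreme regimes, one of which includes standard MDPs (Theorem 5).

**Technical novelty.** The first ingredient is an exact decoupling lemma. The law of the empirical Q-function depends only on the laws of the one-step estimates at *fixed* value vectors. The errors at the data-dependent solution can therefore be treated as jointly independent. The proof builds on the absorbing MDPs of Agarwal et al. (2020) and the monotone scalar residual of Zurek and Chen (2026). The equality in law is what we add.

The second ingredient is a sharp Lipschitz bound for robust values along Hellinger geodesics. It uses a version of the total variance lemma of Azar et al. (2013) with the optimal constant.

**Notation and paper organization.** For a distribution $p$ and a vector $f$, we write $pf$, $\mathrm{sd}_p(f)$ and $\|f\|_p=(pf^2)^{1/2}$ for the mean, standard deviation and $L^2(p)$ norm. We set $\mathrm{sp}(f)=\max f-\min f$. For a stochastic matrix, such operations act row by row. Sections 2 and 3 describe the problem and the algorithms, Section 4 states the results, and Section 5 gives the main arguments. The remaining proofs are in the appendix.

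## 2 Problem formulation

**Robust MDPs.** Throughout, $S,A\ge2$, $\gamma\in[1/2,1)$ and $\sigma\ge0$. The rewards $r(s,a)\in[0,1]$ are known, and the nominal rows $P^0_{s,a}$ are unknown. Define
$$F(p,V)=\min\{qV:\ \chi^2(q\|p)\le\sigma\},\qquad \chi^2(q\|p)=\sum_s\frac{(q(s)-p(s))^2}{p(s)},$$
where $q$ ranges over distributions with $q\ll p$. The robust value of a stationary policy $\pi$ solves
$$V^\pi(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma F(P^0_{s,a},V^\pi)\big].$$
Some deterministic policy $\pi^\star$ attains $V^\star=\max_\pi V^\pi$ at every state (Iyengar, 2005). We write $\mathsf{gap}(\pi)=\|V^\star-V^\pi\|_\infty$.

The function $F$ is monotone in $V$ and commutes with adding constants. This gives the *comparison principle*: if a Bellman operator $\mathcal T$ has fixed point $V$ and $W\le\mathcal TW+b$ for a scalar $b$, then $W\le V+Hb$. The same holds with both inequalities reversed.

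**Duality.** For $\sigma>0$, Duchi and Namkoong (2021, Lemma 1) give
$$F(p,V)=\max_{\alpha\in\mathbb R}\phi(p,\alpha),\qquad \phi(p,\alpha)=\alpha-c\,\|(\alpha-V)_+\|_p,\qquad c=\sqrt{1+\sigma}.\tag{1}$$
Here $\phi$ is concave in $\alpha$ and convex in $p$, so $F$ is convex in $p$. If $V\in[0,H]^S$, all maximizers lie in $\mathcal I=[0,cH/(c-1)]$, because $\phi<0$ elsewhere.

**Sampling mechanism and goal.** We observe $N$ independent draws from each $P^0_{s,a}$, with empirical distribution $\widehat P_{s,a}$. An estimator is *correct* if $\mathbb P(\mathsf{gap}(\widehat\pi)>\varepsilon)\le\delta$ on every instance with the given $(S,A,\gamma,\sigma)$.

Let $N^\star$ be the least $N$ for which some correct estimator returns a deterministic policy. Let $N^\star_{\rm rand}\le N^\star$ be its analogue when randomized stationary policies may be returned.

**Key quantities.** Set
$$K=\gamma^2\sigma H^4,\qquad G=\sum_{t\ge1}\gamma^t\sqrt t,\qquad \Gamma=\sqrt K+2H^{3/2}.$$
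Then $\Gamma^2\asymp H^3(1+\sigma H)$ and $H^{3/2}\lesssim G\le H^{3/2}$. As $\gamma\to1$, $G\sim\frac{\sqrt\pi}2H^{3/2}$.

For a square stochastic matrix $P$ and a reward vector $r$ with entries in $[0,1]$, let $V_P$ solve $V_P=r+\gamma F(P,V_P)$. Define the modulus
$$\omega(\kappa)=\sup\Big\{\max_s\,(V_{P'}-V_P)(s):\ \mathsf{KL}(P'_s\|P_s)\le\kappa\text{ for all }s\Big\}.$$
The supremum is over all finite state spaces and all $r,P,P'$.

## 3 Model-based algorithm: penalized distributionally robust value iteration

For $\lambda>0$, define
$$F_\lambda(\widehat p,V)=\min_{p}\big\{F(p,V)+\lambda\,\mathsf{KL}(\widehat p\|p)\big\},\qquad F_\infty=F.$$
This is a convex program, and its minimizer may put mass on transitions that were never observed. Like $F$, the function $F_\lambda$ is monotone in $V$, commutes with adding constants, and lies between $\min V$ and $\max V$.

Starting from $Q=0$, the algorithm performs at least $H\log(HN)$ updates
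$$Q(s,a)\leftarrow r(s,a)+\gamma F_\lambda(\widehat P_{s,a},V),\qquad V(s)=\max_aQ(s,a),$$
and returns a greedy policy $\widehat\pi$. Let $(\widehat Q,\widehat V)$ be the fixed point. By monotonicity and contraction, the last iterate lies between $\widehat Q-1/N$ and $\widehat Q$. Hence
$$\widehat Q(s,\widehat\pi(s))\ge\widehat V(s)-1/N\qquad\text{for all }s.\tag{2}$$

The case $\lambda=\infty$ is DRVI, the algorithm analyzed by Shi et al. Let $N_{\sf DRVI}\ge N^\star$ be the least $N_0$ such that DRVI is correct for all $N\ge N_0$.

## 4 Theoretical guarantees: sharp sample complexities

Asymptotic statements refer to arbitrary sequences of tuples $(S,A,\gamma,\sigma,\varepsilon,\delta)$ that satisfy the stated conditions.

### 4.1 The case of large $\sigma H$: penalization is optimal and DRVI is not

**Theorem 1 (Upper bound for penalized DRVI).** *Let $N\ge1$ and $\delta\in(0,1)$. Set*
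$$L=\log\frac{S^2A}\delta,\qquad \ell=L+2\log(L+5)+2\log(N+1),\qquad \lambda=\frac{\Gamma}{2\gamma H}\sqrt{\frac N\ell}.$$
*With probability at least $1-\delta$,*
$$\mathsf{gap}(\widehat\pi)\le\Gamma\sqrt{\ell/N}+H^2/N .$$

**Theorem 2 (Sharp lower bounds).** *Suppose $\sigma H\to\infty$, $\varepsilon/H\to0$, $SA/\delta\to\infty$ and $\delta\le1/32$.*

*(a) $N^\star\ge(1-o(1))K\varepsilon^{-2}\log(SA/\delta)$.*

*(b) If $\delta\to0$, then $N_{\sf DRVI}\ge(\frac32-o(1))K\varepsilon^{-2}\log(1/\delta)$.*

**Corollary 1 (The exact constant).** *Assume the hypotheses of Theorem 2, and that $\log(K/\varepsilon^2)=o(\log(SA/\delta))$. Then*
$$(1-o(1))\frac{\gamma^2\sigma H^4}{\varepsilon^2}\log\frac{SA}\delta\ \le\ N^\star\ \le\ (1+o(1))\frac{\gamma^2\sigma H^4}{\varepsilon^2}\log\frac{S^2A}\delta .$$

*Proof.* Fix $\eta>0$ and apply Theorem 1 with $N=\lceil(1+\eta)KL/\varepsilon^2\rceil$. Then $\Gamma^2\sim K$, $\ell\sim L$ and $H^2/N=o(\varepsilon)$, so the algorithm is eventually correct. The lower bound is Theorem 2(a). ∎

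**Tightness.** The two sides differ by a factor of at most $2+o(1)$, and they agree when $\log S=o(\log(A/\delta))$. This includes fixed $S$ and $A$ with $\delta\to0$, where Theorem 2(b) shows that DRVI is strictly suboptimal.

**Why the penalty helps.** Informally, a harmful transition of small probability $p$ lowers the robust value in proportion to $\sqrt p$. Missing that transition entirely is more likely than overestimating $\sqrt p$ by the same amount. DRVI therefore places too much trust in actions with no observed failures, and the penalty corrects this imbalance.

### 4.2 The case of arbitrary $\sigma$: bounds up to a universal constant

**Theorem 3 (Upper bound for DRVI).** *Let $N\ge1$, $\delta\in(0,1)$ and $L=\log(2SA/\delta)$. With probability at least $1-\delta$, DRVI satisfies*
$$\mathsf{gap}(\widehat\pi)\le\omega\Big(\frac{L+2\log(L+5)}N\Big)+\frac\Gamma{\sqrt N}\Big(\sqrt{\log(2S/\delta)}+56\Big).$$
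*Moreover, $\omega(\kappa)\le\Gamma\sqrt\kappa$. Hence $N_{\sf DRVI}\lesssim H^3(1+\sigma H)\varepsilon^{-2}\log(SA/\delta)$ for every $\varepsilon\in(0,H]$.*

**Theorem 4 (Lower bound for every radius).** *If $\varepsilon\le H/320$ and $\delta\le1/32$, then*
$$N^\star_{\rm rand}\gtrsim H^3(1+\sigma H)\varepsilon^{-2}\log(SA/\delta).$$

**Comparison with earlier bounds.** Theorem 3 removes both the term $\sqrt\sigma H^4$ and the factor $\log N$ from the upper bound of Shi et al. Theorem 4 adds the matching logarithm to their lower bound.

### 4.3 The case of many actions: DRVI is optimal at every radius

**Theorem 5 (Exact limits with many actions).** *Suppose $\delta\le1/2$ and $\log(S/\delta)=o(\log A)$.*

*(a) Fix $\gamma$ and $\sigma$. Let $S\to\infty$ and $(\log A)/N\to\kappa\in(0,\infty)$. Uniformly over instances, DRVI has gap at most $\omega(\kappa)+o(1)$ with probability at least $1-\delta$. Every estimator, even one returning randomized policies, has gap at least $\omega(\kappa)-o(1)$ with probability $1-o(1)$ on some instance.*

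*(b) If $\varepsilon/H\to0$, then*
$$N^\star_{\rm rand}\sim N^\star\sim N_{\sf DRVI}\sim\frac{\log A}{\varepsilon^2}\times\begin{cases}\gamma^2\sigma H^4&\text{if }\sigma H\to\infty,\\[2pt] G^2/2&\text{if }\sigma H\to0\text{ and }S\to\infty.\end{cases}$$

**The price of robustness.** The second case includes $\sigma=0$, and $G^2/2\sim\frac\pi8H^3$ as $\gamma\to1$. So with many actions and a long horizon, a radius $\sigma\gg1/H$ multiplies the sample complexity of standard MDPs by $(1+o(1))\,8\sigma H/\pi$.

## 5 Analysis

### 5.1 Preliminaries of the analysis

Let $\theta(p,p')=\arccos\sum_s\sqrt{p(s)p'(s)}$ and $B_\kappa(p)=\{p':\mathsf{KL}(p'\|p)\le\kappa\}$. Let $\widehat p$ be the empirical distribution of $N$ draws from $p$. We use four standard facts, in which $\theta=\theta(p,p')$.

- **(F1)** For every distribution $w$,
$$\|\sqrt p-\sqrt{p'}\|_2^2\le\theta^2\le-2\log\cos\theta\le\mathsf{KL}(w\|p)+\mathsf{KL}(w\|p').$$
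The last step is Jensen's inequality. In particular, $\theta^2\le\mathsf{KL}(p'\|p)\le\chi^2(p'\|p)$.
- **(F2)** By the triangle inequality, $|\|f\|_p-\|f\|_{p'}|\le\theta\|f\|_\infty$ and $|\mathrm{sd}_p(f)-\mathrm{sd}_{p'}(f)|\le\theta\,\mathrm{sp}(f)$.
- **(F3)** If $p'\in B_\kappa(p)$, then
$$|p'f-pf|\le\min\big\{\sqrt\kappa\,\mathrm{sp}(f),\ \sqrt{2\kappa}\,\mathrm{sd}_p(f)+\kappa\,\mathrm{sp}(f)/3\big\}.$$
These follow from Pinsker's inequality and the transportation form of Bernstein's inequality (Boucheron et al., 2013, Lemma 4.18).
- **(F4)** If a convex set $\mathcal C$ is disjoint from $B_{x/N}(p)$, then $\mathbb P(\widehat p\in\mathcal C)\le e^{-x}$ (Csiszár, 1984, Theorem 1).

**Exact decoupling.** Fix $\lambda\in(0,\infty]$. For $i=(s,a)$ and $u\in(0,1)$, define the deterministic quantile function
$$\Phi_i(V,u)=\inf\big\{y:\ \mathbb P\big(F_\lambda(\widehat P_i,V)\le y\big)\ge u\big\}.$$

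**Lemma 1.** *Let the $U_i$ be independent and uniform on $(0,1)$. Then $\widehat Q$ has the same law as the unique solution of*
$$Q_i=r_i+\gamma\,\Phi_i(V,U_i)\quad\text{for all }i,\qquad V(s)=\max_aQ(s,a).\tag{3}$$

*Proof.* The map $F_\lambda(\widehat P_i,\cdot)$ is 1-Lipschitz in $\|\cdot\|_\infty$, and hence so is $\Phi_i(\cdot,u)$. Consider any system $Q_j=r_j+\gamma g_j(V)$ in which the $g_j$ are independent random 1-Lipschitz functions. It has a unique solution by contraction.

Fix $i$ and condition on $(g_j)_{j\ne i}$. Let $(Q^y,V^y)$ solve the system whose $i$-th equation is replaced by $Q_i=r_i+\gamma y$. This family does not depend on $g_i$, and $\|V^y-V^{y'}\|_\infty\le\gamma|y-y'|$.

It follows that $y\mapsto g_i(V^y)-y$ is strictly decreasing. It has a unique zero $Y$, and the original solution is $Q^Y$. Therefore
$$\mathbb P(Y\le y)=\mathbb P\big(g_i(V^y)\le y\big).$$
So the law of the solution depends on $g_i$ only through the law of $g_i(V)$ for each fixed $V$. These laws are the same for $F_\lambda(\widehat P_i,\cdot)$ and $\Phi_i(\cdot,U_i)$. Replacing the coordinates one at a time proves the claim. ∎

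**One-step deviations.** The next two lemmas concern a fixed vector $V\in[0,H]^S$. They are proved in Appendix A.

**Lemma 2.** *For $\lambda<\infty$ and $x>0$,*
$$\mathbb P\Big(F_\lambda(\widehat p,V)<\min_{p'}\{F(p',V)+\lambda\theta(p,p')^2\}-\frac{\lambda x}N\Big)\le e^{-x},$$
$$\mathbb P\Big(F_\lambda(\widehat p,V)>F(p,V)+\frac{\lambda x+H}N\Big)\le(N+1)^2e^{-x}.$$

**Lemma 3.** *Let $x\ge1$ and $\sigma\le N$. Let $F^-$ and $F^+$ be the minimum and maximum of $F(\cdot,V)$ over $B_{x/N}(p)$. Then*
$$\mathbb P\big(F(\widehat p,V)<F^-\big)\le e^{-x},\qquad \mathbb P\big(F(\widehat p,V)>F^++56H\sqrt{\sigma/N}\big)\le(x+5)e^{-x}.$$

**Perturbation of robust values.** The last lemma is proved in Appendix B.

**Lemma 4.** *Let $P,P'$ be square stochastic matrices, and let $r$ have entries in $[0,1]$.*

*(a) If $\mathsf{KL}(P'_s\|P_s)\le\kappa$ for all $s$, then*
$$\|V_{P'}-V_P\|_\infty\le\min\Big\{(\sqrt K+G)\sqrt\kappa,\ \ G\sqrt{\kappa/2}+3H^2(\sqrt{\sigma\kappa}+\kappa)\Big\}.$$

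*(b) Let $\theta_s=\theta(P_s,P'_s)$ and $\lambda>0$. If $W\ge r+\gamma F(P',W)+\gamma\lambda\theta^2$, then $W\ge V_P-\Gamma^2/(4\gamma H\lambda)$.*

### 5.2 Proof of the upper bounds: Theorems 1 and 3

We bound the gap of *every* deterministic policy satisfying (2). Whether such a bound holds is determined by $\widehat Q$ alone. By Lemma 1, we may therefore assume that $(\widehat Q,\widehat V)$ solves (3). Note that $\widehat V\in[0,H]^S$.

Lemmas 2 and 3 bound the deterministic functions $\Phi_i$ at every $V\in[0,H]^S$, so they apply at $\widehat V$. We also use
$$(x+5)e^{-x}\le e^{-L}\qquad\text{when }x=L+2\log(L+5).\tag{4}$$

**Proof of Theorem 1.** Put
$$X^+=\max_i\log\frac1{1-U_i}+2\log(N+1),\qquad X^-=\max_s\log\frac1{U_{s,\pi^\star(s)}}.$$

*Step 1: a shared deviation budget.* The probability that $(1-U_i)U_j<e^{-x}$ equals $(1+x)e^{-x}$ if $i\ne j$, and is at most $4e^{-x}$ if $i=j$. A union bound over $S^2A$ pairs, together with (4), gives $X^++X^-\le\ell$ with probability at least $1-\delta$.

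*Step 2: overestimation.* The second bound of Lemma 2 gives
$$\Phi_i(\widehat V,U_i)\le F(P^0_i,\widehat V)+(\lambda X^++H)/N\qquad\text{for all }i.$$
By (2), the comparison principle and $\gamma H+1=H$,
$$\widehat V\le V^{\widehat\pi}+\gamma H\lambda X^+/N+H^2/N.$$

*Step 3: underestimation.* Let $P$ and $r$ be the nominal matrix and reward vector of $\pi^\star$. Apply the first bound of Lemma 2 and let $x\downarrow X^-$. It yields a matrix $P'$ with
$$\widehat V\ge r+\gamma F(P',\widehat V)+\gamma\lambda\theta^2-\gamma\lambda X^-/N.$$
Lemma 4(b), applied to $W=\widehat V+\gamma H\lambda X^-/N$, gives
$$\widehat V\ge V^\star-\frac{\gamma H\lambda X^-}N-\frac{\Gamma^2}{4\gamma H\lambda}.$$

*Step 4: summing up.* The three steps and the choice of $\lambda$ give
$$\mathsf{gap}(\widehat\pi)\le\frac{\gamma H\lambda\ell}N+\frac{\Gamma^2}{4\gamma H\lambda}+\frac{H^2}N=\Gamma\sqrt{\frac\ell N}+\frac{H^2}N.\qquad∎$$

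**Proof of Theorem 3.** Lemma 4(a) gives $\omega(\kappa)\le\Gamma\sqrt\kappa$. If $\sigma>N$, then $\Gamma/\sqrt N\ge H$ and the bound on the gap is trivial. Assume $\sigma\le N$.

Set $x_1=L+2\log(L+5)$ and $x_2=\log(2S/\delta)$. With probability at least $1-\delta$, we have $1-U_i\ge e^{-L}$ for all $i$ and $U_{s,\pi^\star(s)}>e^{-x_2}$ for all $s$.

On this event, Lemma 3 and (4) supply rows $P'_s\in B_{x_1/N}(P^0_{s,\widehat\pi(s)})$ and $P''_s\in B_{x_2/N}(P^0_{s,\pi^\star(s)})$ such that
$$r_{\pi^\star}+\gamma F(P'',\widehat V)\ \le\ \widehat V\ \le\ r_{\widehat\pi}+\gamma F(P',\widehat V)+56\gamma H\sqrt{\sigma/N}+1/N.$$
Here $r_\pi(s)=r(s,\pi(s))$. The comparison principle, Lemma 4(a) and the definition of $\omega$ now give
$$V^\star-\Gamma\sqrt{x_2/N}\ \le\ \widehat V\ \le\ V^{\widehat\pi}+\omega(x_1/N)+56\sqrt{K/N}+H/N.$$
The last two terms sum to at most $56\Gamma/\sqrt N$. ∎

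### 5.3 Construction of hard instances for the lower bounds: Theorems 2 and 4

**Planted instances.** Given $(r,P,P')$, draw an action $a_s$ uniformly and independently at each state. Give $a_s$ the row $P'_s$ and every other action the row $P_s$. All actions at $s$ have reward $r(s)$.

**Trap instances.** State $0$ is absorbing and has reward $0$. Each of the other $S-1$ states has reward $1$, and either stays put or falls to state $0$. The fall probability is $p'$ for the planted action and $p>p'$ for the others.

The worst-case fall probability is $f(p)=p+\sqrt{\sigma p(1-p)}$, provided this is at most $1$. Thus
$$V^\pi(s)=\frac1{H^{-1}+\gamma z},\qquad z=\pi(a_s|s)f(p')+(1-\pi(a_s|s))f(p).\tag{5}$$

Let $\kappa=\mathsf{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))$, and let $p_{\rm e}$ be the Bayes error of identifying one $a_s$. The states carry independent problems, so all planted actions can be identified with probability at most $(1-p_{\rm e})^{S-1}$. If they can be identified with probability $1-\delta$, where $\delta\le1/32$, then
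$$p_{\rm e}\le\delta,\qquad (S-1)p_{\rm e}\le2\delta.\tag{6}$$

**Proof of Theorem 2.** Let $\kappa_0=\varepsilon^2/K$. Consider an action with reward $1-b\varepsilon/H$ and fall probability $y^2\kappa_0$. Since $\sigma H\to\infty$ and $\varepsilon=o(H)$, we have $f(y^2\kappa_0)=(y+o(1))\varepsilon/(\gamma H^2)$. Always playing this action therefore has value
$$H-(b+y+o(1))\varepsilon,\tag{7}$$
uniformly over bounded $b,y\ge0$.

*Part (a).* Fix $\eta>0$. Take $p'=0$ and $p=(1+\eta)^2\kappa_0$, so that $\kappa=-\log(1-p)\sim p$. By (7), an $\varepsilon$-optimal deterministic policy selects every planted action, so (6) holds.

Given the data, $a_s$ is uniform over the actions with no observed fall. Hence
$$p_{\rm e}\ge\tfrac12\big[1-(1-e^{-N\kappa})^{A-1}\big]\ge\tfrac14\min\{1,(A-1)e^{-N\kappa}\}.$$
With (6), this gives $N\kappa\ge\log\frac{SA}{32\delta}$. Let $\eta\to0$.

*Part (b).* Use one nonabsorbing state, and fix $M,\eta>0$. Action 1 has $(b,y)=(0,M)$, and action 2 has $(b,y)=(M+\frac13,\frac23+\eta)$. All other actions are self-loops with zero reward. By (7), choosing action 2 loses more than $\varepsilon$.

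Let $N=\lfloor C\log(1/\delta)/\kappa_0\rfloor$ with $0<C<3/2$, so that $N\kappa_0\to\infty$. Consider an alternative model with the same rewards, in which action 1 has $y=y_1:=M+\frac13+\eta$ and action 2 has $y=0$.

Under the alternative, the empirical value of $y$ for action 1 converges to $y_1$ in probability. By (7), action 2 is then empirically better by $(\eta+o(1))\varepsilon$. By (2), the empirical gap of DRVI is at most $H/N=o(\varepsilon)$. So DRVI chooses action 2 with probability $1-o(1)$ under the alternative.

The KL divergence of the alternative data from the true data is $(1+o(1))N\kappa_0d$, where
$$d=(\tfrac23+\eta)^2+y_1^2\log(y_1^2/M^2)-y_1^2+M^2.$$
As $M\to\infty$, $d\to(\frac23+\eta)^2+2(\frac13+\eta)^2$, which equals $\frac23$ at $\eta=0$. Choose $M$ and $\eta$ so that $Cd<1$.

By the data processing inequality, the true probability of choosing action 2 is at least $\delta^{Cd+o(1)}$, which eventually exceeds $\delta$. Hence $N_{\sf DRVI}>N$. ∎

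**Proof of Theorem 4.** Put $\Delta=20\varepsilon/H^2\le1/(16H)$, and take
$$(p',p)=\begin{cases}(0,\ \Delta^2/\sigma)&\text{if }\sigma H\ge1,\\ (\frac1{16H},\ \frac1{16H}+\Delta)&\text{if }\sigma H<1.\end{cases}$$
In both cases $f(p')+\Delta/2\le f(p)\le1/(2H)$. Also $\kappa\le2\Delta^2/\sigma$ in the first case and $\kappa\le32H\Delta^2$ in the second. Thus $\kappa\lesssim\varepsilon^2/\Gamma^2$.

For $z\le1/(2H)$, the value in (5) decreases in $z$ at rate at least $2H^2/9$. So $\pi(a_s|s)\le1/2$ costs at least $H^2\Delta/18>\varepsilon$. A correct estimator therefore identifies all planted actions, and (6) holds.

By (F1), the data laws under two values of $a_s$ have Hellinger affinity at least $e^{-N\kappa}$. The mutual information between $a_s$ and the data is at most $N\kappa$. The inequalities of Le Cam and Fano give
$$p_{\rm e}\ge\tfrac14e^{-2N\kappa},\qquad (1-p_{\rm e})\log A\le N\kappa+\log2.$$
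Since $S/\delta\ge64$, the first inequality and (6) yield
$$N\kappa\ge\tfrac12\log\frac S{16\delta}\ge\max\Big\{\log2,\ \tfrac16\log\frac S\delta\Big\}.$$
The second then yields $N\kappa\ge\frac14\log A$. Hence $N\kappa\ge\frac1{10}\log(SA/\delta)$. ∎

## 6 Other related works

**Standard RL.** Azar et al. (2013) and Agarwal et al. (2020) developed the variance and leave-one-out analyses of model-based planning. Zurek and Chen (2026) obtained bounds that match up to a constant under nonadaptive sampling. For $\sigma=0$, the order of Theorems 3–4 is their result.

**Distributionally robust RL.** Yang et al. (2022) and Panaganti and Kalathil (2022) gave early guarantees for $\chi^2$ balls. Yang et al. (2026) found an analogous two-term rate, up to logarithms, for average-reward problems with total variation uncertainty. For KL balls, Wang et al. (2026) control the estimation error through the variance under worst-case transitions, and Lemma 5 below is in the same spirit. Rare-event lower bounds for one-step robust estimation appear in Duchi and Namkoong (2021).

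**Estimation of functionals.** Describing minimax risk by a modulus, and balancing two error exponents through Hellinger affinity, go back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Van Parys et al. (2021) study pessimism based on $\mathsf{KL}(\widehat p\|p)$. These ideas motivated $\omega$ and $F_\lambda$.

## 7 Discussions

The sample complexity of $\chi^2$-robust MDPs is now determined up to a universal constant for every radius, and exactly in the regimes of Corollary 1 and Theorem 5. Several questions remain open.

- *Many states.* If $\log S$ is comparable to $\log(A/\delta)$ or larger, Corollary 1 leaves a factor of at most two.
- *Other protocols.* Theorem 2(a) concerns deterministic output policies, and randomized ones may have a smaller constant at high confidence. All our lower bounds assume $N$ samples per pair, as in Shi et al.
- *Smaller radii.* We have no closed form for $\omega$ when $\sigma H\asymp1$. For $\sigma H\lesssim1$, our exact results require many actions.

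## A Proof of the one-step bounds

### A.1 Proof of Lemma 2

**Step 1: the lower tail.** The function $F_\lambda(\cdot,V)$ is a partial minimum of a jointly convex function, so it is convex. For $w\in B_{x/N}(p)$, fact (F1) gives $\mathsf{KL}(w\|p')\ge\theta(p,p')^2-x/N$ for every $p'$. The first event is therefore a convex sublevel set disjoint from $B_{x/N}(p)$, and (F4) applies.

**Step 2: one linear constraint.** Fix a vector $f$. We claim that, except with probability $(N+1)e^{-x}$, some $p'$ satisfies
$$p'f\ge pf,\qquad \mathsf{KL}(\widehat p\|p')\le x/N.\tag{8}$$
This is a known empirical likelihood argument (Honda and Takemura, 2010; Cover, 1991; Agrawal et al., 2021), included for completeness.

If $pf=\max f$, take $p'=\widehat p$. Otherwise set $Y=(\max f-f)/(\max f-pf)$, so that $Y\ge0$ and $pY=1$. Let $t\in[0,1]$ maximize $\widehat p\log w$, where $w=1-t+tY$. The directional derivatives toward $t=0$ and $t=1$ give $\widehat p(1/w)\le1$ and $\widehat p(Y/w)\le1$.

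Define $p'=\widehat p/w$ on the support of $\widehat p$, and add any missing mass at a state where $Y=0$. Then $p'Y\le1$, which means $p'f\ge pf$. Also $\mathsf{KL}(\widehat p\|p')\le\widehat p\log w$.

Let $E_k$ be the $k$-th elementary symmetric polynomial of the $N$ sampled values of $Y$. Then
$$e^{N\widehat p\log w}=\sum_{k=0}^NE_k\,t^k(1-t)^{N-k}\le\sum_{k=0}^NE_k\Big/\binom Nk.$$
The right side has mean $N+1$, so Markov's inequality proves (8).

**Step 3: the upper tail.** If $\sigma=0$, apply (8) with $f=-V$. If $\sigma>0$, then (1) and Sion's minimax theorem give
$$F_\lambda(\widehat p,V)=\max_{\alpha\in\mathcal I}\psi(\alpha),\qquad \psi(\alpha)=\inf_{p'}\{\phi(p',\alpha)+\lambda\mathsf{KL}(\widehat p\|p')\}.$$
The slopes of each $\phi(p',\cdot)$, and hence of $\psi$, lie in $[1-c,1]$. Divide $\mathcal I$ into $N$ equal cells. Moving to the better endpoint of a cell lowers $\psi$ by at most $\frac{c-1}c\cdot\frac{|\mathcal I|}N=\frac HN$.

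At each of the $N+1$ endpoints, (8) with $f=(\alpha-V)_+^2$ gives
$$\psi(\alpha)\le\phi(p,\alpha)+\lambda x/N\le F(p,V)+\lambda x/N.$$
A union bound completes the proof. ∎

### A.2 Proof of Lemma 3

The lower tail follows from (F4) and the convexity of $F(\cdot,V)$. For $\sigma=0$, $F$ is linear, so the upper tail follows in the same way. Assume $\sigma>0$, and put $\kappa=x/N$ and $D=7H(\sqrt\kappa+\sqrt\sigma\kappa)$.

**Step 1: a deterministic reference point.** The function $\sqrt\sigma\,p(\alpha-V)_+-\mathrm{sd}_p((\alpha-V)_+)$ is continuous in $\alpha$, vanishes at $0$, and tends to infinity. Choose $\alpha_+$ at which it equals $D$. Write $Z=(\alpha_+-V)_+$, $\mu=pZ$ and $v=\mathrm{sd}_p(Z)$, and use hats for the empirical versions.

Since $Z\ge0$ and $\mathrm{sp}(Z)\le H$, we have $v^2\le H\mu=H(v+D)/\sqrt\sigma$. Hence $v\le H/\sqrt\sigma+(HD/\sqrt\sigma)^{1/2}$, and
$$\sqrt{2\kappa\sigma}\,v\le\sqrt{2\kappa}\,H+D/2+\sqrt\sigma\kappa H.\tag{9}$$

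By (F4), except with probability $4e^{-x}$, the empirical means of $Z$ and $(Z-\mu)^2$ each equal the corresponding mean under some member of $B_\kappa(p)$. Then (F2) and (F3) give
$$|\widehat\mu-\mu|\le\sqrt{2\kappa}\,v+\kappa H/3,\qquad |\widehat v-v|\le\big|\|Z-\mu\|_{\widehat p}-v\big|+|\widehat\mu-\mu|\le2\sqrt\kappa H.$$
Let $\widehat D=\sqrt\sigma\widehat\mu-\widehat v$. By (9),
$$|\widehat D-D|\le D/2+(2+\sqrt2)\sqrt\kappa H+\tfrac43\sqrt\sigma\kappa H<D.$$
Thus $0<\widehat D<2D$, and in particular $\widehat\mu>0$.

**Step 2: the slope at the reference point.** Write $\widehat\phi=\phi(\widehat p,\cdot)$. Differentiating gives
$$-\widehat\phi'(\alpha_+)\big(\alpha_+-\widehat\phi(\alpha_+)\big)=c\,(c\widehat\mu-\|Z\|_{\widehat p})=\frac{c\,\widehat D(\sqrt\sigma\widehat\mu+\widehat v)}{c\widehat\mu+\|Z\|_{\widehat p}}\in(0,\,4\sqrt\sigma D].\tag{10}$$
So every maximizer $\widehat\alpha$ of $\widehat\phi$ is less than $\alpha_+$. Since $F(\widehat p,V)\le\widehat\alpha$, only the case $F^+<\widehat\alpha<\alpha_+$ remains.

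**Step 3: a short grid.** Let $n=\lceil x\rceil$ and $\alpha_j=F^++j(\alpha_+-F^+)/n$ for $1\le j\le n$. Each set $\{w:\phi(w,\alpha_j)>F^+\}$ is a half-space disjoint from $B_\kappa(p)$. So except with probability $ne^{-x}$, we have $\widehat\phi(\alpha_j)\le F^+$ for all $j$. Taking $j=n$ gives $\alpha_+-F^+\le\alpha_+-\widehat\phi(\alpha_+)$.

By concavity and (10), rounding $\widehat\alpha$ up to the grid lowers $\widehat\phi$ by at most
$$|\widehat\phi'(\alpha_+)|\,\frac{\alpha_+-F^+}n\le\frac{4\sqrt\sigma D}n\le28H\Big(\sqrt{\frac\sigma N}+\frac\sigma N\Big)\le56H\sqrt{\frac\sigma N}.$$
The total failure probability is at most $(n+4)e^{-x}\le(x+5)e^{-x}$. ∎

## B Proof of the perturbation bounds

### B.1 Technical lemmas

Join $p$ to $p'$ by the path $(p_t)_{0\le t\le1}$ for which $u_t=\sqrt{p_t}$ follows the great circle at constant speed $\theta=\theta(p,p')$. The support of $p_t$ is constant for $0<t<1$. Since $\dot p_tf=2\langle\dot u_t,u_t(f-p_tf)\rangle$,
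$$|\dot p_tf|\le2\theta\,\mathrm{sd}_{p_t}(f).\tag{11}$$

Next, $\ddot p_t=2\dot u_t^2-2\theta^2p_t$, so $|\ddot p_tf|\le2\theta^2\mathrm{sp}(f)$. It follows that $|\dot p_tf-(p'-p)f|\le\theta^2\mathrm{sp}(f)$. If $p'\in B_\kappa(p)$, then (F1)–(F3) give
$$|\dot p_tf|\le\sqrt{2\kappa}\,\mathrm{sd}_{p_t}(f)+3\kappa\,\mathrm{sp}(f).\tag{12}$$

By (1), (F2) and the compactness of $\mathcal I$, the map $t\mapsto F(p_t,V)$ is Lipschitz, uniformly over $V\in[0,H]^S$. For $\sigma=0$ this is immediate.

**Lemma 5.** *Let $t\mapsto V_t\in[0,H]^S$ be Lipschitz. For almost every $t$, there is a distribution $q$ such that $F(p_t,V_t)=qV_t$ and*
$$\frac d{dt}F(p_t,V_t)=q\dot V_t+\xi,\qquad |\xi|\le\theta\big(\sqrt\sigma H+2\,\mathrm{sd}_q(V_t)\big).$$
*If $p'\in B_\kappa(p)$, then also $|\xi|\le\sqrt{2\kappa}\,\mathrm{sd}_q(V_t)+3H(\sqrt{\sigma\kappa}+\kappa)$.*

*Proof.* For $\sigma=0$, take $q=p_t$ and use (11) and (12). Let $\sigma>0$, and let $m_t$ be the minimum of $V_t$ over the support of $p_t$. Fix $t\in(0,1)$ at which $V_t$, $m_t$ and $F(p_t,V_t)$ are differentiable. Let $\alpha$ be a maximizer in (1), and put $Z=(\alpha-V_t)_+$ and $\mu=p_tZ$.

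*Case $\mu=0$.* Here $F(p_t,V_t)=\alpha\le m_t$, so $F(p_t,V_t)=m_t=V_t(s^*)$ for some $s^*$ in the support. At nearby times, both $F$ and $V(s^*)$ are at least $m$. The three derivatives therefore agree at $t$. Take $q$ to be the point mass at $s^*$, and $\xi=0$.

*Case $\mu>0$.* Stationarity in $\alpha$ gives $\|Z\|_{p_t}=c\mu$, that is, $\mathrm{sd}_{p_t}(Z)=\sqrt\sigma\mu$. Define $q(s)=p_t(s)Z(s)/\mu$ and $\nu=qZ=c^2\mu$. Then
$$\chi^2(q\|p_t)=\sigma,\qquad F(p_t,V_t)=\alpha-\nu=qV_t,\qquad \mathrm{sd}_q(Z)=\mathrm{sd}_q(V_t).$$
With $\alpha$ held fixed, the dual objective is a differentiable lower bound on $F$ that touches it at time $t$. Differentiating it gives the stated formula with $\xi=-\dot p_tZ^2/(2\mu)$.

Let $M$ and $z$ be the maximum and minimum of $Z$ on the support. Use the identities
$$\nu\mu-Z^2=\nu(\mu-Z)+Z(\nu-Z),\qquad Z^2-\nu\mu=Z(Z-\mu)+\mu(Z-\nu),$$
the first where $Z\le\mu$ and the second where $Z\ge\mu$. Since $\nu\le M$, they give
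$$|Z^2-\nu\mu|\le M|Z-\mu|+\sqrt{\mu Z}\,|Z-\nu|.$$
Taking $L^2(p_t)$ norms yields $\mathrm{sd}_{p_t}(Z^2)\le\mu\big(\sqrt\sigma M+\mathrm{sd}_q(Z)\big)$.

Moreover $M\le H+z$, and
$$\mathrm{sd}_q(Z)^2=p_t\big[Z(Z-\nu)^2\big]/\mu\ \ge\ z\sigma\mu\ \ge\ \sigma z^2.$$
So $\sqrt\sigma M\le\sqrt\sigma H+\mathrm{sd}_q(Z)$, and (11) proves the first bound.

For the second bound, write $\xi=-\dot p_tZ-\dot p_t(Z-\mu)^2/(2\mu)$. By (11) and $|Z-\mu|\le H$, the last term is at most $\sqrt{\sigma\kappa}H$ in absolute value. Bound the first term by (12), using $\mathrm{sd}_{p_t}(Z)\le\mathrm{sd}_q(Z)+\sqrt\sigma H$ from (F1) and (F2). ∎

**Lemma 6.** *Let $R$ be a stochastic matrix and $V=r+\gamma RV$.*

*(a) If $0\le r\le1$, then $\gamma(I-\gamma R)^{-1}\mathrm{sd}_R(V)\le G/2$.*

*(b) If $r\ge0$ and $V\le H$, then $\gamma(I-\gamma R)^{-1}\mathrm{sd}_R(V)^2\le H^2$.*

*Proof.* (a) Expand $V=\sum_j\gamma^jR^jr$. By the triangle inequality, the left side is at most
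$$\sum_{t\ge1}\gamma^t\sum_{k=0}^{t-1}R^k\,\mathrm{sd}_R(R^{t-1-k}r).$$
Let $(s_k)$ be the chain with kernel $R$. The $k$-th inner term is the expected conditional standard deviation of one increment of the martingale $\mathbb E[r(s_t)\mid s_0,\dots,s_k]$. The expected conditional variances sum to $\mathrm{Var}(r(s_t))\le1/4$. By Cauchy–Schwarz, the inner sum is at most $\sqrt t/2$.

(b) We have
$$\gamma\,\mathrm{sd}_R(V)^2\le\gamma RV^2-(V-r)^2\le-(I-\gamma R)V^2+2Hr.$$
Applying $(I-\gamma R)^{-1}$ gives the bound $2HV-V^2\le H^2$. ∎

Appendix C.3 shows that the constant in (a) is optimal for every $\gamma$.

### B.2 Proof of Lemma 4

Join $P$ to $P'$ row by row along great circles. The fixed points $V_t$ below lie in $[0,H]^S$ and are Lipschitz in $t$, by contraction.

**Part (a).** Let $V_t=V_{P_t}$. For almost every $t$, collect the distributions $q$ from Lemma 5 into a matrix $R$. Then
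$$V_t=r+\gamma RV_t,\qquad \dot V_t=\gamma(I-\gamma R)^{-1}\xi.$$
Insert either bound on $\xi$, apply Lemma 6(a), and integrate over $t\in[0,1]$.

**Part (b).** Let $V_t$ solve
$$V_t=\min\{H,\ r+t\gamma\lambda\theta^2+\gamma F(P_t,V_t)\}.$$
Then $V_0=V_P$, and $V_1\le W$ by monotonicity.

At almost every $t$, define $R$ as follows. If $V_t(s)<H$, let $R_s$ be the distribution from Lemma 5. If $V_t(s)=H$, then $\dot V_t(s)=0$, and we let $R_s$ be the point mass at $s$. In both cases $V_t-\gamma RV_t\ge0$.

Put $\Lambda=\sqrt\sigma H+2\,\mathrm{sd}_R(V_t)$. Since $\lambda\theta^2-\theta\Lambda\ge-\Lambda^2/(4\lambda)$, every coordinate satisfies
$$\dot V_t\ge\gamma R\dot V_t-\gamma\Lambda^2/(4\lambda).$$
Minkowski's inequality and Lemma 6(b) give
$$\gamma(I-\gamma R)^{-1}\Lambda^2\le\big(\sqrt{\gamma H\sigma}\,H+2H\big)^2\le\Gamma^2/(\gamma H).$$
Hence $\dot V_t\ge-\Gamma^2/(4\gamma H\lambda)$, and integrating proves the claim. ∎

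## C Proof for many actions: Theorem 5

### C.1 The planted action cannot be found

**Lemma 7.** *Consider planted instances with $A\to\infty$. Suppose $P$ and $P'$ differ in a bounded number of rows, $P'\le CP$ entrywise, $\mathsf{KL}(P'_s\|P_s)\le\kappa$, and $N\kappa\le(1-\eta)\log A$. Here $C$ and $\eta>0$ are fixed. Let $d=\|F(P',V_P)-F(P,V_P)\|_\infty$. Then every estimator satisfies*
$$\mathsf{gap}(\widehat\pi)\ge\max_s(V_{P'}-V_P)(s)-o(1)\,Hd$$
*with probability $1-o(1)$ over the planted actions and the data.*

*Proof.* Let $w$ be the largest value of $\widehat\pi(a_s|s)$ over the rows that differ. Playing the planted actions shows that $V^\star\ge V_{P'}$. The comparison principle gives $V^{\widehat\pi}\le V_P+Hwd$. It therefore suffices to prove $\mathbb E\,\widehat\pi(a_s|s)\to0$ for each such $s$.

Let $\mathbb P_a$ be the law of the data given $a_s=a$. Let $\mathbb P_0$ be the law when every action at $s$ has row $P_s$, and put $Z_a=d\mathbb P_a/d\mathbb P_0$. With $T=A^{1-\eta/2}$,
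$$\mathbb E_a\widehat\pi(a|s)\le\mathbb P_a(Z_a>T)+T\,\mathbb E_0\widehat\pi(a|s).$$
The second term averages to $T/A\to0$ over $a$.

Under $\mathbb P_a$, the variable $\log Z_a$ has mean at most $N\kappa$. Its variance is $O(N\kappa)$, by (F1) and the bound $y\log^2y\le C'(\sqrt y-1)^2$ on $[0,C]$. By Chebyshev's inequality, the first term is $O(1/\log A)$. ∎

Instances can be padded with isolated absorbing states. This changes no existing value, because $\chi^2$ balls preserve supports.

### C.2 Part (a), and part (b) for large $\sigma H$

**Part (a).** We first check that $\omega$ is continuous on $(0,\infty)$. Let $(P,P')$ be feasible for $\omega(\kappa)$, and put $P''=(1-\eta)P'+\eta P$. Then $\mathsf{KL}(P''_s\|P_s)\le(1-\eta)\kappa$ and $\mathsf{KL}(P'_s\|P''_s)\le-\log(1-\eta)$. By Lemma 4(a),
$$\omega((1-\eta)\kappa)\le\omega(\kappa)\le\omega((1-\eta)\kappa)+\Gamma\sqrt{-\log(1-\eta)}.$$

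The upper bound now follows from Theorem 3. For the lower bound, fix $\kappa'<\kappa$ and a finite triple $(r,P,P')$ that nearly attains $\omega(\kappa')$. Lemma 7 applies to it because $P'\ll P$. Let $\kappa'\uparrow\kappa$.

**Part (b) when $\sigma H\to\infty$.** Theorem 3 gives $\mathsf{gap}(\widehat\pi)\le(1+o(1))\sqrt{K\log A/N}$, uniformly in $N$. This proves the upper bound.

For the lower bound, use one trap state with $p'=0$ and $p=(1+\eta)^2\varepsilon^2/K$. By (7), the value difference is $(1+\eta+o(1))\varepsilon$. Also $\kappa\sim p$, $P'\le2P$ and $Hd\le H^2f(p)=O(\varepsilon)$. Apply Lemma 7 and let $\eta\to0$.

### C.3 Part (b) for small $\sigma H$

For $\kappa=O(\varepsilon^2/H^3)$, Lemma 4(a) gives $\omega(\kappa)\le G\sqrt{\kappa/2}+o(\varepsilon)$. Since $\Gamma\asymp G$ in this regime, Theorem 3 gives the upper bound. It remains to construct a matching instance.

**Step 1: a chain that saturates Lemma 6(a).** Fix a large integer $J$. The chain $B$ has a root $0$ and states $(k,\pm)$ for $1\le k\le J^2$. The root moves to $(1,+)$ or $(1,-)$ with equal probability. For $k\ge2$, the chain moves from layer $k-1$ to layer $k$ and keeps its sign with probability $\frac12(1+\sqrt{(k-1)/k})$. The last layer is absorbing. The reward is $1$ at positive states and $0$ elsewhere.

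For a chain $R$ with nonrobust value $V$ at discount $\beta$, write
$$\Sigma(\beta,R)=\beta\big[(I-\beta R)^{-1}\mathrm{sd}_R(V)\big](0).$$
In $B$, the sign at time $k\le J^2$ has conditional variance $1/k$ given the past. Its correlation with the sign at time $t\ge k$ is at least $\sqrt{k/t}$. Hence $V(k,+)-V(k,-)\ge\sum_{t\ge k}\beta^{t-k}\sqrt{k/t}$, and
$$\Sigma(\beta,B)\ge\sum_{k\le J^2}\frac{\beta^k}{2\sqrt k}\sum_{t\ge k}\beta^{t-k}\sqrt{\frac kt}\ \ge\ \frac12\sum_{t\le J^2}\beta^t\sqrt t.\tag{13}$$

**Step 2: slowing the chain.** Let $P=(1-\rho)I+\rho B$, where $\rho=1$ if $H\le2J$ and $\rho=J/H$ otherwise. With $\beta=\gamma\rho/(1-\gamma+\gamma\rho)$, we have
$$\gamma(I-\gamma P)^{-1}=(\beta/\rho)(I-\beta B)^{-1},\qquad \mathrm{sd}_P\ge\sqrt\rho\,\mathrm{sd}_B.$$
Therefore $\Sigma(\gamma,P)\ge(\beta/\gamma)\rho^{-3/2}\Sigma(\beta,B)$.

If $H\le2J$, then $\beta=\gamma$. Otherwise $1/(1-\beta)=1+\gamma J\in[J,J+1]$. In both cases, (13) and the asymptotics of $G$ give
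$$\Sigma(\gamma,P)\ge(1-\eta_J)\,G/2,\tag{14}$$
where $\eta_J\to0$ as $J\to\infty$, uniformly in $\gamma$.

**Step 3: tilting the rows.** Fix $\eta>0$, and choose $J$ so that $(1+\eta)(1-\eta_J)>1$. Constants may now depend on $J$ and $\eta$. Put
$$\kappa=2(1+\eta)^2\varepsilon^2/G^2,\qquad \tau=\sqrt{\kappa H}\asymp\varepsilon/H\to0.$$
Let $V^0$ be the nonrobust value of $P$. Leave the absorbing rows unchanged, and for the others define
$$P'_s(s')=P_s(s')\Big(1+\sqrt{2\kappa}\,\frac{V^0(s')-P_sV^0}{\mathrm{sd}_{P_s}(V^0)}\Big).$$

The positive entries of $P$ are $\Omega(1/H)$, so any standardized deviation is $O(\sqrt H)$ on the support of a row. Hence $P'/P=1+O(\tau)$ on that support, and $\mathsf{KL}(P'_s\|P_s)\le(1+O(\tau))\kappa$.

Since $\sigma H\to0$, the same bound shows that the Cauchy–Schwarz minimizer in the definition of $F$ is nonnegative. So for $R\in\{P,P'\}$ and all $V$,
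$$F(R,V)=RV-\sqrt\sigma\,\mathrm{sd}_R(V).\tag{15}$$

**Step 4: the value difference.** Both chains leave their current state with probability $O(1/H)$. Thus, for all $V$,
$$\mathrm{sd}_R(V)=O\Big(\frac{\|V\|_\infty}{\sqrt H}\Big),\qquad (P'-P)V=O\Big(\frac{\tau\|V\|_\infty}H\Big),\qquad \mathrm{sd}_{P'}(V)=(1+O(\tau))\,\mathrm{sd}_P(V).$$
With (15), these estimates give $\|V_P-V^0\|_\infty=o(H)$. Writing $D=V_{P'}-V_P$, they also give
$$F(P',V_P)-F(P,V_P)=\sqrt{2\kappa}\,\mathrm{sd}_P(V^0)+o(\tau)=O(\tau),$$
$$F(P',V_{P'})-F(P',V_P)=PD+o(\|D\|_\infty/H).$$

The two left sides sum to $D/\gamma$. Solving for $D$ first gives $\|D\|_\infty=O(\tau H)=O(\varepsilon)$. Then (14) gives
$$D(0)=\sqrt{2\kappa}\,\Sigma(\gamma,P)+o(\varepsilon)\ge\big((1+\eta)(1-\eta_J)-o(1)\big)\varepsilon.$$

In addition, $Hd=O(\tau H)=O(\varepsilon)$. By Lemma 7, every correct estimator needs $N\ge(1-o(1))(\log A)/\kappa$. Letting $\eta\to0$ completes the proof. ∎
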